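# Fully-Corrective Boosting with Greedily Grown Trees: Universal Consistency and Nearly Minimax Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for boosting usually assume that a nearly best weak learner is found at every iteration. Decision trees are instead grown top-down, and a top-down search gets no signal from pure interactions such as XOR. We prove that fully-corrective boosting with the squared hinge loss overcomes this obstacle when each split is chosen on a random subsample. With trees of fixed depth, split by the Gini or the gradient criterion, the method is consistent for every distribution on $\mathbb R^d\times\{-1,1\}$. No impurity-decrease or weak-learning condition is needed. If the regression function lies in an $\ell^1$ ball of trees, the gradient criterion with row and column subsampling attains the minimax rate $m^{-2/3}$ up to an arbitrarily small power of the sample size $m$. This holds for every input distribution, and the exponent of the search time does not depend on $d$. Without subsampling the method is inconsistent. With a fixed subsampling fraction, about $\sqrt m$ iterations are necessary and sufficient for universal consistency.

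## I. Introduction

Boosting [2], [3] builds a classifier by adding simple rules one after another. In most applications these rules are shallow decision trees, each grown from the root by taking the best available split [7].

The theory mostly concerns a different procedure. Consistency theorems and learning rates [4]–[6] assume that each iteration optimizes, at least approximately, over the whole dictionary. Zeng, Zhang and Lin [1] analyzed the fully-corrective greedy (FCG) update with the squared hinge loss in this way. For an explicitly listed dictionary, they obtained an excess loss of order $(m/\log m)^{-1/2}$ and an excess misclassification error of order $(m/\log m)^{-1/4}$. They left open how to use trees as the dictionary with a generalization guarantee.

The difficulty is that a greedy tree need not be a weak learner. If the label depends on two independent signs only through their product, no first split improves the population loss. Analyses of greedy trees therefore assume an additive model [8], [9] or a sufficient impurity decrease condition [10], [11]. In high dimension, pure interactions are provably costly for greedy trees [12].

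Other results obtain exploration by design. Some force the cells of a deep tree to shrink in every direction [13]–[15], and others randomize the split proposals or scores inside boosting [16], [17]. The dimension-free rate $m^{-2/3}$ is known, up to logarithms, for risk minimization over functions of bounded Hardy–Krause variation [18], [19]. See [20] for a related lasso refit of boosted trees. To our knowledge, even consistency has not been proved for boosting with shallow top-down trees and an unrestricted target.

We show that row subsampling, introduced to boosting by Friedman [21], is enough when combined with full correction. After about $\sqrt m$ iterations, full correction has pushed the signals that greedy trees typically see below the subsampling noise. That noise then leads the search to a hidden interaction often enough to learn it. Splits driven by noise have been studied for single trees [28]. Here we bound their effect for arbitrary residuals and along whole branches.

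Our contributions are as follows.

- *Consistency side:* FCG boosting with greedy trees of any fixed depth $L\ge d$ is universally consistent. The same holds for forests that grow by one split per iteration.
- *Rate side:* For interactions of any fixed order and any input distribution, we obtain the exponent $2/3$ for the excess loss and $1/3$ for the misclassification error, up to an arbitrarily small loss. Both exponents are minimax.
- *Negative side:* The direct combination of the algorithm of [1] with greedy trees is inconsistent. With a fixed subsampling fraction, it remains inconsistent if stopped after $m^{1/2-\varepsilon}$ iterations.

Section II describes the algorithms and Section III states the guarantees. Section IV gives the counterexamples, Section V contains the main proofs, and Section VI concludes.

## II. Proposed Method

### A. Fully-corrective boosting

Let $D=\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^d\times\{-1,1\}$, and set

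$$\phi(t)=(1-t)_+^2,\qquad \mathcal E_D(f)=\frac1m\sum_{i=1}^m\phi(y_if(x_i)).$$

A *half-space* is a set $\{x^{(j)}\le t\}$ or $\{x^{(j)}>t\}$ with $t\in[-\infty,\infty]$. A *slab* is an intersection of two half-spaces in the same coordinate, and a *box* is an intersection of slabs. For a combination $h=\sum_l c_l1_{B_l}$ of box indicators, write $\|h\|_{\ell^1}=\sum_l|c_l|$.

Starting from $f_{D,0}=0$, each iteration selects some boxes. The FCG step then takes any minimizer of $\mathcal E_D$ over the span of all indicators selected so far. This is a convex quadratic program.

The residuals of the current estimator $f$ are $u_i=y_i(1-y_if(x_i))_+$. For a set $A$, put

$$F(A)=\frac1m\sum_{x_i\in A}u_i,\qquad \mu(A)=\frac1m\sum_{x_i\in A}|u_i|.$$

The derivative of $\mathcal E_D$ in the direction $1_A$ is $-2F(A)$. Every iterate satisfies $\frac1m\sum_iu_i^2=\mathcal E_D(f)\le1$, and so $\mu(\mathbb R^d)\le1$.

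### B. Greedy trees on subsamples

To split a node $A$, draw independent $\sigma_i\sim\mathrm{Bernoulli}(p)$. With $b=pm$, define

$$\hat F(C)=\frac1b\sum_{x_i\in C}\sigma_iu_i,\qquad \hat\mu(C)=\frac1b\sum_{x_i\in C}\sigma_i|u_i|.$$

Independently, draw a set of coordinates to examine from a fixed law. Examining all coordinates is a special case.

A half-space $H$ in an examined coordinate gives the children $A'=A\cap H$ and $A''=A\setminus H$. The split is *admissible* if $\hat\mu(A'),\hat\mu(A'')\ge\alpha\hat\mu(A)$, where $\alpha\ge0$ is a parameter. We take an admissible split maximizing one of the following scores, with $0/0=0$:

$$\text{(edge)}\quad|\hat F(A')-\hat F(A'')|,\qquad\text{(Gini)}\quad\frac{\hat F(A')^2}{\hat\mu(A')}+\frac{\hat F(A'')^2}{\hat\mu(A'')}.$$

The edge score is the gradient criterion of [1], applied to stumps inside $A$. The Gini score is the CART criterion for the labels $y_i$ with weights $\sigma_i|u_i|$. If no admissible split has positive score, $A$ passes to the next level unchanged, and we regard $A$ and $\emptyset$ as its children. All draws are repeated independently at each node.

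> **Algorithm 1. FCG boosting with greedy trees**
>
> For $t=1,\dots,k$:
> 1. Compute the residuals of $f_{D,t-1}$ and grow $T$ independent trees of depth $L$.
> 2. Keep one tree that contains a node with the largest $|F|$, and select all its nodes.
> 3. Obtain $f_{D,t}$ by the FCG step.

The choice $T=1$ is ordinary tree boosting with full correction. Larger $T$ plays the role of the dictionary size in [1].

### C. Forests grown one split at a time

Regularized greedy forests [22] either start a new tree or split a recent leaf. MARS [23] and alternating decision trees [24] may also extend older nodes. We study this form of growth with the gradient criterion. We only require that the root and the two most recent nodes be eligible for splitting.

> **Algorithm 2. FCG forest**
>
> For $t=1,\dots,k$: draw one subsample, and maximize $|\hat F(A\cap H)|$ over eligible nodes $A$ and all half-spaces $H$. Select $A\cap H$ and $A\setminus H$, and perform the FCG step.

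## III. Generalization Error Analysis

Let the sample be drawn independently from $\rho$. Write $f_\rho(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. Let $\mathcal R$ be the misclassification error, $f_c=\operatorname{sgn}f_\rho$ the Bayes rule, and $\pi$ the truncation to $[-1,1]$. The excess squared hinge loss of $\pi f$ equals $\|\pi f-f_\rho\|_\rho^2$.

Our first result makes no assumption on $\rho$.

**Theorem 1.** *Fix $L\ge d$, $p\in(0,1)$ and $\varepsilon>0$, and suppose that every coordinate is examined with positive probability. Run Algorithm 1 with either score, any $T\ge1$, and $\alpha=\alpha_m\to0$. For the Gini score, assume also that $\alpha_m\log m\to\infty$. If*

$$m^{1/2+\varepsilon}\le k=o(m/\log m),$$

*then, for every distribution $\rho$,*

$$\|\pi f_{D,k}-f_\rho\|_\rho\to0\quad\text{and}\quad\mathcal R(\operatorname{sgn}f_{D,k})\to\mathcal R(f_c)$$

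*in probability. The same holds for Algorithm 2 with these $p$ and $k$.*

For rates we use the sparseness assumption of [1], in its limiting form for the dictionary of all interactions of order $s$.

**Assumption 1.** For some $R\ge1$, $f_\rho$ is an $L^2(\rho_X)$ limit of combinations $h$ with $\|h\|_{\ell^1}\le R$, each of whose boxes is an intersection of $s$ slabs. Moreover, $|f_\rho|\le1-\vartheta$ for some $\vartheta>0$.

The second condition can always be arranged. Flipping each training label with probability $1/4$ replaces $f_\rho$ by $f_\rho/2$, keeps the Bayes rule, and halves every excess misclassification error.

**Assumption 2.** For some $q\ge0$ and $c_q>0$, we have $\rho_X\{|f_\rho|\le c_qt\}\le t^q$ for all $t>0$.

This is the Tsybakov condition, which is vacuous when $q=0$.

**Theorem 2.** *Let Assumption 1 hold. Run Algorithm 1 with the edge score, $\alpha=0$, $p\le1/2$ and a fixed depth $L\ge2s$. Suppose that each coordinate is the only one examined with probability at least $p_0>0$. Let $0<2\varepsilon<\nu\le2/3$, and suppose that*

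$$m^\nu\le b\le m^{2-2\nu}\min\{1,Tm^{-2\nu}\}^2,\qquad k=\lceil m^{1-\nu+\varepsilon}\rceil.\tag{1}$$

*Then, for $m\ge m_0(d,L,p_0,R,\vartheta,\nu,\varepsilon)$, with probability at least $1-3/m$,*

$$\|\pi f_{D,k}-f_\rho\|_\rho^2\le3m^{-\nu+2\varepsilon}.$$

*Under Assumption 2, on the same event,*

$$\mathcal R(\operatorname{sgn}f_{D,k})-\mathcal R(f_c)\le C(q,c_q)\,m^{-(\nu-2\varepsilon)\frac{q+1}{q+2}}.$$

The condition on coordinates holds, for example, if each is examined independently with a fixed probability in $(0,1)$. Sampling of this kind also appears in [15]. Four settings that satisfy (1) are listed below.

| Trees per iteration $T$ | Expected subsample size $b$ | Exponent $\nu$ |
|---|---|---|
| $1$ | $m/2$ | $1/6$ |
| $1$ | $m^{2/7}$ | $2/7$ |
| $m$ | $m/2$ | $1/2$ |
| $\lceil m^{4/3}\rceil$ | $m^{2/3}$ | $2/3$ |

None of these exponents depends on $d$, $s$ or $\rho_X$. The third row recovers the exponents of [1], and the fourth improves them. In the fourth row, growing all the trees takes $O(m^{8/3+\varepsilon}\log m)$ operations, whereas the dictionary can have order $m^{2s}$ distinct elements on the sample.

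The exponent $2/3$, and the classification exponent $1/3$ at $q=0$, cannot be improved even for $d=1$. This is the standard Assouad bound: divide $[0,1]$ into $N\asymp m^{1/3}$ equal cells and let $f_\rho=\pm c/N$ on each.

## IV. Toy Examples

Two examples show that subsampling and the lower bound on $k$ in Theorem 1 are both needed. With an exact weak learner, an arbitrarily slowly growing $k$ would suffice for consistency.

**Theorem 3.** *Run Algorithm 1 with either score, $T=1$, any fixed depth $L$, and all coordinates examined.*

*(a) Let $p=1$ and $d=2$. There is a distribution with Bayes error zero for which $\mathcal R(\operatorname{sgn}f_{D,k})\ge1/4$ for all $m$ and $k$.*

*(b) Fix $p\in(0,1)$ and $\varepsilon\in(0,1/2)$. Let $d=3$, $\alpha_m\to0$ and $\alpha_m\log m\to\infty$. There is a distribution for which, with probability tending to one,*

$$\mathcal R(\operatorname{sgn}f_{D,k})-\mathcal R(f_c)\ge1/8\quad\text{for all }k\le m^{1/2-\varepsilon}.$$

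In (a), the inputs lie on a grid. Full correction removes all marginal signal, after which no root is ever split. In (b), a rough additive component wins every split and hides an XOR. The proofs are in Appendix B.

## V. Proofs

Write $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$ for the empirical inner product and norm, and $\rho_D(A)$ for the fraction of sample points in $A$. Factors $m^{o(1)}$ depend only on $m$ and the fixed parameters, and not on the data or the iteration. After Lemma 1, the probabilities in Sections V-A and V-B refer only to the algorithm's draws, with the data and residuals fixed.

### A. Concentration and anti-concentration inequalities

The first lemma follows the truncation argument of [1], [6].

**Lemma 1.** *Let $e_m=Cdn(\log m)/m$ for a suitable absolute constant $C$. With probability at least $1-1/m$, every combination $f$ of $n$ box indicators and every box $S$ satisfy*

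$$\|\pi f-f_\rho\|_\rho^2\le2\big(\mathcal E_D(\pi f)-\mathcal E_D(f_\rho)\big)+e_m,\tag{2}$$

$$\frac1m\sum_{x_i\in S}(y_i-f_\rho(x_i))^2\le\frac1m\sum_{x_i\in S}(y_i-\pi f(x_i))^2+e_m.\tag{3}$$

*Proof.* Let $\mathcal F$ consist of the functions $g=(\pi f)1_S+f_\rho1_{S^c}$. They take values in $[-1,1]$, where $\phi(yg)=(y-g)^2$. By [30, Theorem 11.4], the inequality

$$\|g-f_\rho\|_\rho^2\le2(\mathcal E_D(g)-\mathcal E_D(f_\rho))+t+1/m$$

holds for all $g\in\mathcal F$, except with probability $14\mathcal N e^{-tm/2568}$. Here $\mathcal N$ is the largest empirical $L^1$ covering number of $\mathcal F$ at radius $1/(40m)$.

Boxes have at most $(m+1)^{2d}$ traces on $m$ points. A truncated $n$-dimensional space has covering number at most $(cm)^{2(n+1)}$ at this radius [30, Theorems 9.4 and 9.5]. Thus $\log\mathcal N=O(dn\log m)$, and we may take $t+1/m=e_m$. Choosing $S=\mathbb R^d$ gives (2). Since the left side is nonnegative, a general $S$ gives (3). ∎

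Next we show that the subsampling noise imitates any prescribed pattern with probability bounded below. Put

$$\tau=\sqrt{(1-p)/b},\qquad\mu(\psi1_C)=\frac1m\sum_{x_i\in C}\psi(x_i)|u_i|.$$

**Lemma 2.** *Let $|\psi|\le1$ and $4K^2\le p(1-p)m$. There is a constant $C_d$ such that, with probability at least $e^{-K^2}/4$, all boxes $C$ satisfy*

$$|\hat F(C)-F(C)-K\tau\,\mu(\psi1_C)|\le C_d\tau,\qquad|\hat\mu(C)-\mu(C)|\le(K+C_d)\tau.$$

*Proof.* Let $\mathbb Q$ make the $\sigma_i$ independent Bernoulli variables with means

$$p_i=p+Kp\tau\,\psi(x_i)y_i.$$

Then $|p_i-p|\le p(1-p)/2$. Since $y_iu_i=|u_i|$, we have $\mathbb E_{\mathbb Q}\hat F(C)=F(C)+K\tau\mu(\psi1_C)$ and $|\mathbb E_{\mathbb Q}\hat\mu(C)-\mu(C)|\le K\tau$.

Boxes have VC dimension $2d$. Symmetrization and the entropy integral [31, Corollary 2.2.8 and Theorem 2.6.7] give, for any numbers $a_i$,

$$\mathbb E_{\mathbb Q}\sup_C\Big|\sum_{x_i\in C}(\sigma_i-p_i)a_i\Big|\le c\sqrt d\,\Big(\sum_ip_i(1-p_i)a_i^2\Big)^{1/2}.$$

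For $a_i=u_i/b$ and for $a_i=|u_i|/b$, the right side is $O(\sqrt d\,\tau)$. By Markov's inequality, the stated event $E$ has $\mathbb Q(E)\ge1/2$ for a suitable $C_d$. Finally,

$$\mathbb E\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\prod_i\Big(1+\frac{(p_i-p)^2}{p(1-p)}\Big)\le e^{K^2},$$

so Cauchy–Schwarz gives $\mathbb P(E)\ge\mathbb Q(E)^2e^{-K^2}$. ∎

It follows that a greedy split can be steered toward any half-space, unless it finds a real signal first.

**Lemma 3.** *In the setting of Theorem 1, fix $w\in(0,1)$. For any node $A$ and half-space $H$, with probability at least $m^{-o(1)}$, either a child $C$ of $A$ has $|F(C)|\ge\tau$, or*

$$\iota:=\sum_{C\in\{A',A''\}}\min\{\mu(C\cap H),\mu(C\setminus H)\}\le w.$$

*Proof.* If $\mu(A\cap H)\le w$ or $\mu(A\setminus H)\le w$, every split has $\iota\le w$. Assume that both exceed $w$, and condition on the coordinate of $H$ being examined.

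Let $\psi=\pm(1_H-1_{H^c})$ and $A^\pm=A\cap\{\psi=\pm1\}$, choosing the sign so that $F(A^+)\ge F(A^-)$. Set $\xi=w/10$ for the edge score and $\xi=w\sqrt\alpha/10$ for the Gini score. Apply Lemma 2 with $K=(C_d+1)/\xi$. Since $K^2=o(\log m)$, its event has probability at least $m^{-o(1)}$.

For large $m$, on this event $|\hat\mu-\mu|\le\xi$ on boxes, and the split $(A^+,A^-)$ is admissible. With $G=\hat F/(K\tau)$,

$$G(A^+)-G(A^-)\ge\mu(A)-2\xi>0.\tag{4}$$

Suppose that both selected children have $|F|<\tau$. Then each satisfies $|G(C)|\le|\mu(\psi1_C)|+\xi$, and hence

$$|G(A')|+|G(A'')|\le\mu(A)-2\iota+2\xi.\tag{5}$$

For the edge score, (4) and (5) give $\iota\le2\xi\le w$.

For the Gini score, the inequality $x^2/y\ge2|x|-y$ and (4) show that $(A^+,A^-)$ scores at least $\mu(A)-5\xi$, in units of $(K\tau)^2$. A selected child has $|G(C)|\le\hat\mu(C)+2\xi$ and $\hat\mu(C)\ge\alpha w$. Therefore

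$$\frac{G(C)^2}{\hat\mu(C)}\le|G(C)|+2\xi+\frac{4\xi^2}{\alpha w}.$$

Summing and using (5) gives $2\iota\le11\xi+8\xi^2/(\alpha w)\le2w$. ∎

For rates, the cost of steering must depend on the precision *relative to the node*. Define

$$\bar u_i=y_i-\pi f(x_i)=y_i\min\{|u_i|,2\},\qquad v(A)=\frac1m\sum_{x_i\in A}\bar u_i^2,\qquad\omega=\|u-\bar u\|_D^2.$$

Then $v(\mathbb R^d)\le1$ and $\omega\le\mathcal E_D(f)-\mathcal E_D(\pi f)$.

**Lemma 4.** *Use the edge score with $\alpha=0$ and $p\le1/2$. Suppose that only the coordinate of the half-space $H$ is examined at $A$, and let $1/b\le w\le v(A)$. With probability at least*

$$c\,\frac w{v(A)}\Big(\frac w{w+\omega}\Big)^2,$$

*where $c>0$ is absolute, some child $C$ satisfies*

$$|F(C)|\ge\tfrac1{60}\sqrt{w/b}\qquad\text{or}\qquad v\big(C\triangle(A\cap H)\big)<w.$$

*Proof.* The conclusion is unchanged if $H$ is replaced by its complement. We may therefore assume that $C^*=A\cap H$ has $F(C^*)\ge F(A)/2$. The possible children are closed under complementation in $A$, so one selected child $C$ maximizes $\hat F$ among them.

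Sort the sample points of $A$ by the examined coordinate, and join the two ends to form a circle. For every possible child $C$, the set $C\triangle C^*$ is an arc that starts at the threshold of $H$ and runs in one of two directions. Put $s_i=1$ on $C^*$ and $s_i=-1$ elsewhere, and let

$$Z_i=\frac{s_i(\sigma_i-p)\bar u_i}{\sqrt b},\qquad Z_i'=\frac{s_i(\sigma_i-p)(u_i-\bar u_i)}{\sqrt b}.$$

Then

$$\hat F(C^*)-\hat F(C)=F(C^*)-F(C)+b^{-1/2}\sum_{x_i\in C\triangle C^*}(Z_i+Z_i').\tag{6}$$

Set $a=\sqrt w/60$, so that $|Z_i|\le2\sqrt w=120a$. Fix a direction and consider three events.

*(i) The sum $M$ of the $Z_i$ over the first arc with $v\ge w$ is at least $3a$.* Its variance $V$ is at least $w/2$, and $\mathbb EM^4\le3V^2+4wV\le11V^2$. Hölder's inequality gives $\mathbb EM_+=\frac12\mathbb E|M|\ge\frac12\sqrt{V/11}\ge6a$. By the Paley–Zygmund inequality, the event has probability at least $1/176$.

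*(ii) All partial sums of the $Z_i$ that start just after this arc are at least $-a$.* Let $X$ be $121a$ plus this walk, stopped when the walk first falls below $-a$. Then $X$ is a nonnegative martingale, and it ends below $120a$ if the event fails. Hence its final value satisfies $\mathbb E[X;\text{(ii)}]\ge a$. Expanding the cube at each step gives

$$\mathbb EX^3\le(121a)^3+4(121a)\,v(A).$$

By Hölder's inequality, the event has probability at least $a^{3/2}(\mathbb EX^3)^{-1/2}\ge c\sqrt{w/v(A)}$.

*(iii) All partial sums of the $Z_i'$, starting at the threshold, are at least $-a$.* Their total variance is at most $\omega$. Apply Doob's inequality to the square of the walk shifted by $-\omega/a$. This shows that the event has probability at least $a^2/(a^2+\omega)$.

The six events for the two directions are all increasing in the independent variables $s_iy_i\sigma_i$. By Harris's inequality [32], the probability of their intersection is at least the product of their probabilities. This gives the stated bound.

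On the intersection, every arc with $v\ge w$ has $\sum(Z_i+Z_i')\ge a$. Suppose that both children have $|F|<a/\sqrt b$. Then

$$F(C)-F(C^*)\le\tfrac12\big(F(C)-F(A\setminus C)\big)<a/\sqrt b.$$

If $v(C\triangle C^*)\ge w$, then (6) is positive, which contradicts the maximality of $\hat F(C)$. ∎

### B. Numerical convergence without an impurity assumption

After an FCG step, the residual is orthogonal to every selected indicator, and hence to $f$. Convexity gives, for $h=\sum_lc_l1_{B_l}$,

$$\mathcal E_D(f)-\mathcal E_D(h)\le2\langle u,h\rangle_D\le2\|h\|_{\ell^1}\max_l|F(B_l)|.\tag{7}$$

For $N$ steps with correlation $\lambda$, the usual line-search bound guarantees a decrease of $N\lambda^2$. Full correction gives nearly $N^2\lambda^2$. The proof combines the volume argument for orthogonal greedy algorithms [25], [26] with the dyadic factorization of boxes used in discrepancy theory [27].

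**Lemma 5.** *Suppose that each of $N$ iterations selects an intersection $B$ of at most $L$ half-spaces with $|F(B)|\ge\lambda>0$. Together, these iterations decrease $\mathcal E_D$ by at least $N^2\lambda^2/\Lambda$, where $\Lambda=(2d\ell^2)^L$ and $\ell=\lfloor\log_2m\rfloor+1$.*

*Proof.* Call the boxes $B_1,\dots,B_N$. Let $g_t$ be $1_{B_t}$ minus its empirical projection on the span of the earlier ones, and put $r_t=\|g_t\|_D$. At the corresponding iteration $\langle u,g_t\rangle_D=F(B_t)$, so $r_t>0$. Since $\phi'$ is 2-Lipschitz,

$$\mathcal E_D(f+zg_t)\le\mathcal E_D(f)-2zF(B_t)+z^2r_t^2.$$

Thus the FCG step gains at least $\lambda^2/r_t^2$.

On the sample, a half-space is an initial segment of one of $2d$ orderings, and so a disjoint union of at most $\ell$ dyadic blocks. Each point lies in at most $2d\ell$ blocks. Indexing by $L$-tuples of blocks, we can factor the $m\times N$ incidence matrix of the boxes as $UV$. Both factors have entries in $\{0,1\}$. Each row of $U$ has at most $(2d\ell)^L$ ones, and each column of $V$ has at most $\ell^L$.

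The singular values of $UV/\sqrt m$ therefore sum to at most $\|U\|_F\|V\|_F/\sqrt m\le\sqrt{N\Lambda}$. Their product is $\prod_tr_t$. The arithmetic–geometric mean inequality gives $(\prod_tr_t^2)^{1/N}\le\Lambda/N$, and a second application gives $\sum_tr_t^{-2}\ge N^2/\Lambda$. ∎

It remains to show that a greedy tree finds a correlated node whenever a correlated box exists.

**Proposition 1.** *In the setting of Theorem 1, fix $\gamma\in(0,1)$. If $|F(H_1\cap\dots\cap H_L)|\ge\gamma$ for some half-spaces $H_i$, then a tree contains a node with $|F|\ge\tau$ with probability at least $m^{-o(1)}$.*

*Proof.* Put $B_i=H_{i+1}\cap\dots\cap H_L$, with $B_L=\mathbb R^d$, and $w=4^{-L}\gamma$. Suppose that a node $A$ at depth $i<L$ has $|F(A\cap B_i)|\ge4^{-i}\gamma$, as the root does. Apply Lemma 3 to $A$ and $H_{i+1}$. Its first alternative supplies the required node.

In the second alternative, let $U$ be the union of the children that have at least half of their $\mu$-mass in $H_{i+1}$. Then $\mu(U\triangle(A\cap H_{i+1}))\le w$, so $|F(U\cap B_{i+1})|\ge4^{-i}\gamma/2$. Hence one child $C$ has $|F(C\cap B_{i+1})|\ge4^{-i-1}\gamma$.

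After $L$ such steps we reach a node with $|F|\ge4^{-L}\gamma$, which exceeds $\tau$ for large $m$. Each step has conditional probability at least $m^{-o(1)}$. ∎

Locating every face of the box to precision $\gamma$ would cost a power of $\gamma$ per face, and the rate would then deteriorate with $s$. We avoid this by steering toward a different box. Fine precision is requested only when the node shrinks by a comparable factor, so the costs telescope.

**Proposition 2.** *In the setting of Theorem 2, let $m^{-\nu+3\varepsilon/2}\le\gamma\le1$ and $e_m=O(m^{-\nu+\varepsilon}\log m)$. Suppose that $\omega\le12R\gamma$ and that*

$$v(S)\ge\vartheta^2\rho_D(S)-e_m\quad\text{for all boxes }S.\tag{8}$$

*If $|F(I_1\cap\dots\cap I_s)|\ge\gamma$ for some slabs $I_i$, then, with probability at least $m^{-o(1)}\gamma^2$, a tree contains a node $C$ with*

$$F(C)^2\ge m^{-o(1)}\gamma/b.\tag{9}$$

*Proof.* Let $\beta=(\log m)^{-1/2}$ and $\kappa=4^{-1/\beta}/2=m^{-o(1)}$. Take $m$ large enough that $\beta\le1/4$. Put $B_i=I_{i+1}\cap\dots\cap I_s$, with $B_s=\mathbb R^d$. Call a box $A$ *$i$-promising* if

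$$|F(A\cap B_i)|\ge4^{-i}\gamma\,v(A)^\beta>0.$$

The root is $0$-promising.

*Step 1: promising boxes are not too small.* Since $|u_i|\le\sqrt m\,|\bar u_i|$, we have $|F(A\cap B_i)|\le\sqrt{m\,v(A)}$. A promising box thus has $v(A)^{1/4}\ge4^{-s}\gamma/\sqrt m\ge m^{-2}$, and so $v(A)^\beta\ge m^{-o(1)}$. Consequently,

$$m^{-o(1)}\gamma\le|F(A\cap B_i)|\le2\rho_D(A)+\sqrt{\omega\rho_D(A)}.$$

This gives $\rho_D(A)\ge m^{-o(1)}\gamma$. By (8), every promising box has $v(A)\ge W$ for some common $W=m^{-o(1)}\gamma$. Note that $\kappa W\ge1/b$. Since $\gamma\ge1/b$, an $s$-promising node satisfies (9).

*Step 2: two splits remove one slab.* Let $A$ be an $i$-promising node with $i<s$. Among slabs $I$ in the coordinate of $I_{i+1}$ with $v(A\cap I)>0$, choose one that maximizes

$$M=\frac{|F(A\cap I\cap B_{i+1})|}{v(A\cap I)^\beta}.$$

Comparison with $I_{i+1}$ gives $M\ge4^{-i}\gamma$. In particular, $A\cap I$ is $(i+1)$-promising, so $v_*:=v(A\cap I)\ge W$.

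Write $I=H\cap H'$ and set $w=\kappa v_*$. Apply Lemma 4 to $A$ and $H$. If this yields a child $C_1$ with $v(C_1\triangle(A\cap H))<w$, then $w\le v(C_1)\le v(A)$, and we apply the lemma to $C_1$ and $H'$. Each application costs an additional factor $p_0$, and $w/(w+\omega)\ge m^{-o(1)}$. So for a common $\zeta=m^{-o(1)}\le1$, with probability at least

$$\zeta\,\big(2v_*/v(A)\big)^2,\tag{10}$$

we either meet a node satisfying (9), or obtain a grandchild $C_2=A\cap I'$, where $I'$ is a slab with $v(A\cap(I\triangle I'))<2w$.

In the latter case, $1_I-1_{I'}$ is a signed sum of the indicators of at most two disjoint slabs. Applying the maximality of $M$ to each of them gives

$$|F(C_2\cap B_{i+1})|\ge Mv_*^\beta-2M(2w)^\beta=\tfrac12Mv_*^\beta.$$

Also $0<v(C_2)\le2v_*$. Hence $C_2$ is $(i+1)$-promising.

*Step 3: the probabilities telescope.* We claim that, from an $i$-promising node $A$ at depth $2i$, a node satisfying (9) is reached with probability at least

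$$\zeta^{s-i}\big(W/v(A)\big)^2.$$

For $i=s$ this follows from Step 1. For $i<s$, induction shows that either outcome of Step 2 leads to success with probability at least $\zeta^{s-i-1}(W/2v_*)^2$. Multiplying by (10) proves the claim. At the root the bound is at least $\zeta^sW^2=m^{-o(1)}\gamma^2$. ∎

### C. Learning rate analysis

We use Lemma 1 with $n=2^{L+1}k$, together with $\mathcal E_D(\pi f)\le\mathcal E_D(f)$. Under Assumption 2, the comparison inequality [29, Lemma 5.2] states that

$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le C(q,c_q)\,\|\pi f-f_\rho\|_\rho^{2(q+1)/(q+2)}.\tag{11}$$

We also use the Chernoff bound in the following form. Suppose that every iteration starting above a given loss level succeeds with conditional probability at least $P$. Then the probability that $k$ iterations all start above that level, with fewer than $kP/2$ successes, is at most $e^{-kP/8}$.

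*Proof of Theorem 1.* Fix $\delta\in(0,1)$. The indicators of the orthants $\{x^{(j)}\le t_j\text{ for all }j\}$ span a dense subspace of $L^2(\rho_X)$. Choose a finite combination $h$ with $\|h-f_\rho\|_\rho^2\le\delta$, and put $\gamma=\delta/(2\max\{1,\|h\|_{\ell^1}\})$.

While $\mathcal E_D(f)>\mathcal E_D(h)+\delta$, inequality (7) provides an orthant with $|F|\ge\gamma$. By Proposition 1, the iteration then selects a node with $|F|\ge\tau$ with probability at least $m^{-o(1)}$.

The total decrease of $\mathcal E_D$ is at most $1$, so Lemma 5 allows at most $\sqrt\Lambda/\tau=m^{1/2+o(1)}$ such iterations. Since $k\ge m^{1/2+\varepsilon}$, with probability tending to one,

$$\mathcal E_D(f_{D,k})\le\mathcal E_D(h)+\delta.$$

Because $\phi(yh)\le(y-h)^2$, the law of large numbers gives $\mathcal E_D(h)-\mathcal E_D(f_\rho)\le2\delta$ with probability tending to one. Now (2) yields $\|\pi f_{D,k}-f_\rho\|_\rho^2\le6\delta+e_m$, and $e_m\to0$. As $\delta$ is arbitrary, the first claim follows. The second follows from (11) with $q=0$. Algorithm 2 is treated in Appendix A. ∎

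*Proof of Theorem 2.* Choose $h$ as in Assumption 1 with $\|h-f_\rho\|_\rho\le m^{-2}$. By Markov's inequality, $\|h-f_\rho\|_D\le1/m$ with probability at least $1-1/m$. In that case

$$\mathcal E_D(h)\le\mathcal E_D(f_\rho)+5/m.$$

Fix a sample for which this bound and Lemma 1 hold. Here $e_m=O(m^{-\nu+\varepsilon}\log m)$. Since $|y_i-f_\rho(x_i)|\ge\vartheta$, inequality (3) gives (8) at every iteration.

Let $\Delta=\mathcal E_D(f)-\mathcal E_D(f_\rho)$ for the current estimator, and let $z_0=m^{-\nu+2\varepsilon}$. Divide the iterations that start with $\Delta>z_0$ into $O(\log m)$ phases, according to $\Delta\in(z,2z]$ with $z=2^iz_0$.

In such a phase, (7) provides an intersection of $s$ slabs with $|F|\ge\gamma:=z/(4R)$. By (2),

$$\omega\le\mathcal E_D(f)-\mathcal E_D(\pi f)\le\Delta+e_m\le3z=12R\gamma.$$

So Proposition 2 applies. Call the iteration successful if the retained tree has a node satisfying (9). As the $T$ trees are independent, this has conditional probability at least

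$$P=m^{-o(1)}\min\{1,Tm^{-2\nu}\}.$$

If a phase contains $N+1$ successful iterations, the first $N$ decrease the loss by at most $z$. Lemma 5 gives $N^2m^{-o(1)}\gamma/b\le z$, so $N\le m^{o(1)}\sqrt b$. Summing over the phases, at most $m^{o(1)}\sqrt b$ successes occur while $\Delta>z_0$.

On the other hand, (1) gives $kP\ge m^{\varepsilon-o(1)}\sqrt b$. By the Chernoff bound, for large $m$ the final estimator has $\Delta\le z_0$ with probability at least $1-1/m$. Then (2) gives

$$\|\pi f_{D,k}-f_\rho\|_\rho^2\le2z_0+e_m\le3z_0,$$

and (11) completes the proof. ∎

## VI. Conclusion

Greedily grown trees can serve as the dictionary of FCG boosting, provided that their splits are chosen on subsamples. This answers the question left open in [1]. The method is universally consistent, and on $\ell^1$ balls of trees it comes arbitrarily close to the minimax exponent for every input distribution.

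The results have several limits. They are asymptotic in $m$ for fixed $d$, and we report no experiments. Algorithm 1 redraws its subsample at each node, and our proofs do not cover a single subsample shared by a whole tree. The rates concern the edge score with column sampling, and the exponents for $T=1$ are not claimed to be sharp. Algorithm 2 uses the gradient criterion, so it does not settle the consistency of deterministic regularized greedy forests or MARS with their original gain criteria.

## Appendix A: Consistency of Algorithm 2

Take $h$, $\delta$ and $\gamma$ as in the proof of Theorem 1, and put $w=\gamma/(4d)$. Call an iteration successful if it selects a node with $|F|\ge\tau$, or if it decreases $\mathcal E_D$ by at least $w^2$. Every box is an intersection of $2d$ half-spaces, so Lemma 5 bounds the number of successes by $m^{1/2+o(1)}+w^{-2}$.

For consecutive estimators $f,f'$ with residuals $u,u'$, we have

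$$\|u-u'\|_D^2\le\mathcal E_D(f)-\mathcal E_D(f').$$

This follows from $\phi(a)\ge\phi(a')+\phi'(a')(a-a')+\frac14(\phi'(a)-\phi'(a'))^2$ and $\langle u',f-f'\rangle_D=0$. An unsuccessful iteration therefore changes $F$ by at most $w$ on every set.

Suppose that $\mathcal E_D(f)>\mathcal E_D(h)+\delta$. By (7), some orthant $H_1\cap\dots\cap H_d$ has $|F|\ge\gamma$. Put $B_i=H_{i+1}\cap\dots\cap H_d$. Assume that after $i<d$ further iterations an eligible node $A$ has

$$|F(A\cap B_i)|\ge\gamma-2iw,$$

as the root does for $i=0$. Let $C^*=A\cap H_{i+1}$, so that $\mu(C^*)\ge\gamma/2$.

Set $\theta=\gamma/4$ and $\xi=\theta w/2$. Apply Lemma 2 with $K=(C_d+1)/\xi$ and

$$\psi=\pm\big(1_{C^*}-\theta1_{\mathbb R^d\setminus C^*}\big),$$

where the sign agrees with that of $F(C^*)$. The event of the lemma has probability bounded below by a positive constant. On it, $|\hat F(C^*)|\ge K\tau(\mu(C^*)-\xi)$. If the maximizing node $C$ has $|F(C)|<\tau$, it follows that

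$$|\mu(C\cap C^*)-\theta\mu(C\setminus C^*)|\ge\mu(C^*)-2\xi>\theta.$$

The expression inside the absolute value is at least $-\theta$, so it must be positive. Hence $\mu(C^*\setminus C)+\theta\mu(C\setminus C^*)\le2\xi$, which gives $\mu(C\triangle C^*)\le w$.

Unless the iteration is successful, the eligible node $C$ therefore satisfies the induction hypothesis for $i+1$. When $i=d-1$, we get $|F(C)|\ge\gamma/2\ge\tau$, so that iteration is successful.

Thus each block of $d$ iterations starting above $\mathcal E_D(h)+\delta$ contains a success with probability bounded below by a positive constant. The rest of the proof of Theorem 1 applies to these blocks, with $n=2k$. ∎

## Appendix B: Proof of Theorem 3

*(a)* Let $x$ be uniform on $\{1,\dots,M\}^2$. If the root is split, one child is a half-space with $F\ne0$, so its trace on the grid has not been selected before. This happens at most $4M$ times. If the root is not split, the same computation is repeated at each level, and the tree is trivial. Hence every iterate is a combination of at most $n=2^{L+4}M$ box indicators.

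By Sauer's lemma, such combinations have at most $(M+1)^{4n}(M^2+1)^n$ sign patterns on the grid. A uniformly random labeling disagrees with a fixed pattern on fewer than $M^2/4$ points with probability at most $e^{-M^2/8}$. For large $M$, some labeling therefore disagrees with every pattern on at least a quarter of the grid. Let $y$ be this labeling.

*(b)* Let $x^{(1)},x^{(2)}$ be uniform signs and $x^{(3)}$ be uniform on $[0,1]$, all independent. Let $\chi_l$ equal $1$ on the left half and $-1$ on the right half of each dyadic interval of length $2^{-l}$. Set

$$f_\rho(x)=\tfrac12x^{(1)}x^{(2)}+g(x^{(3)}),\qquad g=c_\varepsilon\sum_{l\ge0}2^{-\varepsilon l}\chi_l,\qquad c_\varepsilon=\frac{1-2^{-\varepsilon}}4.$$

Then $|g|\le1/4$, the Bayes rule is $x^{(1)}x^{(2)}$, and $|f_\rho|\ge1/4$. Every classifier depending only on $x^{(3)}$ has excess error at least $1/8$.

Consider the run that uses the same subsamples but examines only $x^{(3)}$. It suffices to show that, with probability tending to one, its splits strictly beat all splits on the other two coordinates during the first $m^{1/2-\varepsilon}$ iterations.

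The nodes of this run span the step functions with the selected thresholds. On a step with mean label $c$, the residuals are $u_i=y_i-c$, and $|u_i|=1-cy_i\le2$. Put $\varrho=\sqrt{(\log m)/m}$. By Hoeffding's inequality and the uniform deviation bound for intervals, the following hold throughout with probability tending to one:

- On all intervals $J$ of $x^{(3)}$, both $\hat F-F$ and $\hat\mu-\mu$ are $O(\varrho)$.
- On all such intervals, $\rho_D(J)=|J|+O(\varrho)$ and $\frac1m\sum_{x_i\in J}y_i=\int_Jg+O(\varrho)$.
- Splitting a node $A$ by the value of $x^{(1)}$ or $x^{(2)}$ gives $\hat F(A')=\hat F(A)/2+O(\varrho)$ and $\hat\mu(A')=\hat\mu(A)/2+O(\varrho)$.

The last item uses that each of the two signs, taken alone, is independent of $(x^{(3)},y)$, and hence of the restricted run.

For the edge score, put $\bar y=0$ and $\Gamma(A')=\hat F(A')-\hat F(A)/2$, so that the score is $2|\Gamma|$. For the Gini score, put $\bar y=\hat F(A)/\hat\mu(A)$ and $\Gamma(A')=\hat F(A')-\bar y\hat\mu(A')$. That score equals

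$$\frac{\hat F(A)^2}{\hat\mu(A)}+\frac{\hat\mu(A)}{\hat\mu(A')\hat\mu(A'')}\,\Gamma(A')^2,$$

and the coefficient of $\Gamma^2$ varies by a factor of at most $1/\alpha$ over admissible splits. For both scores, admissible splits on the signs have $\Gamma=O(\varrho)$.

By (2), $\mathcal E_D(f)\ge1/16-o(1)$, so $\mu(\mathbb R^3)$ is bounded below. Admissibility then gives $\mu(A)\ge m^{-o(1)}$ at every node. The admissible thresholds in $A$ consequently fill an interval of length at least $m^{-o(1)}$. It contains a dyadic interval $J$ lying in a single step, with

$$|J|\ge m^{-1/2+\varepsilon-o(1)}.$$

Since $|J|\gg\varrho$, the mean label on this step has $|c|\le1/2$.

On $J$ we have $u_i-\bar y|u_i|=(1+\bar yc)y_i-c-\bar y$. The second difference of $\Gamma$ at the endpoints and midpoint of $J$ therefore has absolute value

$$(1+\bar yc)\,c_\varepsilon|J|^{1+\varepsilon}+O(\varrho)\ge m^{-1/2+\varepsilon/2-o(1)}.$$

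One of these three admissible thresholds has $|\Gamma|$ at least a quarter of this quantity. This exceeds $\varrho/\sqrt\alpha$ by a power of $m$, so that threshold beats both splits on the signs. ∎

## References

[1] J. Zeng, M. Zhang and S.-B. Lin, "Fully-corrective gradient boosting with squared hinge: Fast learning rates and early stopping," arXiv:2004.00179, 2020.

[2] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[3] J. H. Friedman, "Greedy function approximation: A gradient boosting machine," *Ann. Statist.*, 2001.

[4] T. Zhang and B. Yu, "Boosting with early stopping: Convergence and consistency," *Ann. Statist.*, 2005.

[5] P. L. Bartlett and M. Traskin, "AdaBoost is consistent," *J. Mach. Learn. Res.*, 2007.

[6] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, 2008.

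[7] L. Breiman, J. H. Friedman, R. A. Olshen and C. J. Stone, *Classification and Regression Trees*. Wadsworth, 1984.

[8] E. Scornet, G. Biau and J.-P. Vert, "Consistency of random forests," *Ann. Statist.*, 2015.

[9] J. M. Klusowski and P. M. Tian, "Large scale prediction with decision trees," *J. Amer. Statist. Assoc.*, 2024.

[10] C.-M. Chi, P. Vossler, Y. Fan and J. Lv, "Asymptotic properties of high-dimensional random forests," *Ann. Statist.*, 2022.

[11] Z. Xu, Y. Cai and Y. S. Tan, "On stopping rules and spatial adaptation for CART," arXiv:2608.15649, 2026.

[12] Y. S. Tan, J. M. Klusowski and K. Balasubramanian, "Statistical-computational trade-offs for recursive adaptive partitioning estimators," arXiv:2411.04394, 2024.

[13] S. Wager and S. Athey, "Estimation and inference of heterogeneous treatment effects using random forests," *J. Amer. Statist. Assoc.*, 2018.

[14] M. Bladt and R. F. Lemvig, "Consistency of honest decision trees and random forests," arXiv:2601.14991, 2026.

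[15] M. Denil, D. Matheson and N. de Freitas, "Narrowing the gap: Random forests in theory and in practice," *ICML*, 2014.

[16] C. Dombry and J.-J. Duchamps, "Infinitesimal gradient boosting," *Stochastic Process. Appl.*, 2024.

[17] A. Ustimenko, A. Beliakov and L. Prokhorenkova, "Gradient boosting performs Gaussian process inference," *ICLR*, 2023.

[18] B. Fang, A. Guntuboyina and B. Sen, "Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation," *Ann. Statist.*, 2021.

[19] A. F. Bibaut and M. J. van der Laan, "Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm," arXiv:1907.09244, 2019.

[20] A. Schuler, Y. Li and M. J. van der Laan, "Lassoed tree boosting," arXiv:2205.10697, 2022.

[21] J. H. Friedman, "Stochastic gradient boosting," *Comput. Statist. Data Anal.*, 2002.

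[22] R. Johnson and T. Zhang, "Learning nonlinear functions using regularized greedy forest," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2014.

[23] J. H. Friedman, "Multivariate adaptive regression splines," *Ann. Statist.*, 1991.

[24] Y. Freund and L. Mason, "The alternating decision tree learning algorithm," *ICML*, 1999.

[25] J. W. Siegel and J. Xu, "Optimal convergence rates for the orthogonal greedy algorithm," *IEEE Trans. Inf. Theory*, 2022.

[26] Y. Li and J. W. Siegel, "Entropy-based convergence rates of greedy algorithms," *Math. Models Methods Appl. Sci.*, 2024.

[27] J. Matoušek, A. Nikolov and K. Talwar, "Factorization norms and hereditary discrepancy," *Int. Math. Res. Not.*, 2020.

[28] H. Ishwaran, "The effect of splitting on random forests," *Mach. Learn.*, 2015.

[29] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, 2007.

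[30] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[31] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[32] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.
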